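# Near-Optimal Private Range Counting in Bounded VC Dimension, for Any Universe Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known connections between private range counting and discrepancy lose factors polylogarithmic in the size of the universe, which may be arbitrarily larger than the database. We remove these factors for every finite range space of bounded VC dimension. For constant $\varepsilon\le1$ and $0<\delta\le 1/10$, the optimal maximum error of an $(\varepsilon,\delta)$-differentially private mechanism on $n$ points is $\mathrm{disc}(n)+\min\{s,n\}$, up to factors polylogarithmic in $n/\delta$. Here $\mathrm{disc}(n)$ is the largest discrepancy of $n$ points, and $s$ is the smallest database size at which an error of 10% of that size is achievable. If a small constant relative error is allowed, the discrepancy term disappears. The main tool is a private version of the epsilon-net theorem. For semialgebraic ranges of constant complexity over $[u]^d$, with $d\ge2$ fixed, we obtain error $\tilde O(n^{1/2-1/(2d)}+\log^*u)$. In fixed dimension we also release nearest neighbor distances with rank error $\tilde O(\log^* u)$ and no geometric approximation. Our results concern error only; the mechanisms are not computationally efficient.

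## 1 Introduction

Differential privacy (DP) [5] requires that the output of an analysis be distributed almost identically with and without any one person's record. One of its basic tasks is *range counting*. A finite universe $\mathcal U$ and a family of ranges $\mathcal Q\subseteq2^{\mathcal U}$ are public, while a multiset $P$ of at most $n$ points is private. We want to publish a synopsis from which $|P\cap Q|$ can be estimated for all $Q\in\mathcal Q$ at once.

Two different obstacles force error. The first is discrepancy: for halfspaces in $\mathbb R^d$, the error must be polynomial in $n$ even on a universe of only $n$ points [20]. The second is the size of the universe: intervals in $[u]=\{1,\dots,u\}$ have discrepancy 1, yet their error must grow with $u$ [3]. This paper asks how the two obstacles interact. Does a large universe make every further improvement in accuracy more expensive, or is its cost paid only once?

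### 1.1 Previous work

For arbitrary ranges, private multiplicative weights [11] has error $\sqrt n$ times a polynomial in $\log|\mathcal U|$ and $\log|\mathcal Q|$. (In this discussion we suppress the privacy parameters.) Muthukrishnan and Nikolov [20] proved discrepancy lower bounds, and matched them in mean squared error for halfspaces when the possible locations form a public set of size $n$. Nikolov, Talwar and Zhang [22] and Nikolov [21] gave mechanisms with near-optimal mean squared error for every query family and every $n$. Ghazi et al. [9] showed that allowing a relative error makes the additive error polylogarithmic. The guarantees in [9, 11, 21, 22] all contain a power of $\log|\mathcal U|$, so they become vacuous on large universes.

This dependence has been reduced for particular geometric ranges. For intervals, one can privately cut the line into pieces that each hold few points, and then work with the pieces [3, 6]. The cost is nearly linear in $\log^*u$ [4]. Huang and Yi [13], whose paper is our starting point, built a private space decomposition of $[u]^d$. It answers ranges with a fuzzy boundary, and finds $(1+\alpha)$-approximate nearest neighbor distances, with an error that depends on $u$ only through $\log\log u$. Nissim, Tsfadia and Yan [23] obtained nearly linear dependence on $\log^*u$ for selecting a single center point or halfspace.

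For abstract range spaces, bounded Littlestone dimension gives error bounds independent of $|\mathcal U|$ [1, 8]. The general bounds of this kind that we know of have order $\sqrt n$ or more, whatever the discrepancy, and give no relative error guarantee.

### 1.2 Our results

We show that the universe is paid for only once. Let $\mathrm{disc}(m)$ be the largest discrepancy of at most $m$ points. Let $s=s(\mathcal Q,\delta)$ be the *sanitization complexity* of $\mathcal Q$: the smallest database size at which a $(1,\delta)$-DP mechanism can answer all ranges with error $s/10$. Let $v$ bound both the VC dimension and the dual VC dimension. The notation $\tilde O$ hides factors polynomial in $v$ and $\log\frac n{\varepsilon\delta\beta}$, where $\beta$ is the failure probability. It hides **no dependence on $|\mathcal U|$ or $|\mathcal Q|$**.

**Theorem 1.1.** *For every finite range space with a nonempty range, constant $\varepsilon\le1$, and $0<\delta\le1/10$, the optimal maximum error $\mathrm{err}(n)$ of an $(\varepsilon,\delta)$-DP mechanism with success probability $9/10$ satisfies*
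$$\Omega\Big(\frac{\mathrm{disc}(n)+\min\{s,n\}}{\log n}\Big)\le \mathrm{err}(n)\le\tilde O\big(\mathrm{disc}(n)+\min\{s,n\}\big).$$

So in bounded VC dimension, discrepancy and the single number $s$ determine the optimal error at every database size, up to polylogarithmic factors. Theorem 1.1 follows from Theorems 4.2 and 5.1. We also prove the following.

1. **Private nets (Theorem 3.1).** One can privately publish $\tilde O(n)$ points that hit every range containing at least $\tilde O(s/\varepsilon)$ points of $P$.
2. **Relative error (Theorem 4.1).** All ranges can be answered with error $\tilde O(\sqrt{|P\cap Q|/\varepsilon}+s/\varepsilon)$. Thus any mechanism with 10% accuracy can be upgraded, as a black box, to one that resolves very small counts in very large databases.
3. **Applications (Section 4.2).** For bounded Littlestone dimension, discrepancy alone determines the error up to polylogarithmic factors. For constant-complexity semialgebraic ranges in fixed dimension, the universe costs an additive $\tilde O(\varepsilon^{-1}\log^*u)$.

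An abstract range space offers no boxes to subdivide, so our method differs from the decompositions above. We repeatedly draw groups of data points that lie in a common range not yet hit, and apply the 10%-accurate mechanism to each group. There are two difficulties. The groups depend on the data, so forming them must itself be private. Also, each point can join only a few groups, although it may lie in polynomially many heavy ranges. We must therefore hit most heavy ranges without ever examining them.

We leave two things open. We do not give a combinatorial formula for $s$, and we do not achieve polynomial running time. We have also not optimized the logarithmic factors, whose exponents are much larger than those in [13].

## 2 Preliminaries

Throughout, $n\ge2$ is a public upper bound on $|P|$, $0<\varepsilon\le1$, and $0<\delta,\beta\le1/10$. Copies of a point in a database are treated as distinct elements.

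### 2.1 Differential privacy

Distributions $\nu,\nu'$ are *$(\varepsilon,\delta)$-close* if $\nu(S)\le e^\varepsilon\nu'(S)+\delta$ and $\nu'(S)\le e^\varepsilon\nu(S)+\delta$ for all events $S$.

**Definition 2.1.** *A mechanism is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close on any two databases that differ by the addition of one point.*

Results stated for fixed-size databases and replacement of a point transfer to this model by padding. We use the Laplace and Gaussian mechanisms, group privacy, and the following standard facts (see [7]).

- *Composition.* Suppose that, given any common prefix, the $i$-th terms of two random sequences are $(\varepsilon_i,\delta_i)$-close. Then the sequences are $(\sum\varepsilon_i,\sum\delta_i)$-close.
- *Mixtures.* A mixture of distributions that are each $(\varepsilon,\delta)$-close to $\nu$ is $(\varepsilon,\delta)$-close to $\nu$.
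- *Perturbation.* Changing two $(\varepsilon,\delta)$-close distributions by at most $\eta$ in total variation increases $\delta$ by at most $(1+e^\varepsilon)\eta$.
- *Subsampling.* Keeping each point independently with probability $\varepsilon/2$, and then running a $(1,\delta)$-DP mechanism, is $(\varepsilon,\delta)$-DP.

**Theorem 2.1** (Relative error [9]). *For any family $\mathcal F$ of subsets of a finite set $X$ and any $\zeta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, estimates every $|P\cap F|$ within $\zeta|P\cap F|+\Gamma/(\zeta\varepsilon)$. Here $\Gamma=\mathrm{polylog}\big(n|X||\mathcal F|/(\zeta\varepsilon\delta\beta)\big)$.*

Run this mechanism for $\zeta=1/4,1/8,\dots$ until $\zeta\le1/\sqrt n$, dividing $\varepsilon,\delta,\beta$ among the runs. For each $F$, intersect the resulting confidence intervals. With probability $1-\beta$, every $F$ receives an interval that contains $|P\cap F|$ and has length at most
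$$\Big(\sqrt{|P\cap F|/\varepsilon}+1/\varepsilon\Big)\cdot\mathrm{polylog}\big(n|X||\mathcal F|/(\varepsilon\delta\beta)\big).\tag{1}$$

**Theorem 2.2** (Thresholds [3, 4]). *Fix constants $\alpha,\beta,\varepsilon>0$, and let $X$ be a finite ordered set. There is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, estimates all prefix counts of $m$ points of $X$ within $\alpha m$, provided $m\ge C\log^*|X|\cdot\log^2(\log^*|X|/\delta)$ for a suitable constant $C$.*

### 2.2 Range spaces

We assume that $\mathcal Q$ contains a nonempty range and also $\emptyset$; adding $\emptyset$ raises the VC dimension by at most one. By Sauer's lemma, $\mathcal Q$ has at most $(m+1)^v$ traces on any $m$ points, and any $m$ ranges divide $\mathcal U$ into at most $(m+1)^v$ cells. If the VC dimension is bounded, then so is $v$ [19].

We will work with the differences
$$\mathcal D=\{Q\setminus Q':Q,Q'\in\mathcal Q\}\supseteq\mathcal Q .$$
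This family has VC dimension $O(v)$ and at most $N:=(n+1)^{2v}$ traces on a database. Any $m$ of its members define at most $(2m+1)^v$ cells.

The discrepancy function is
$$\mathrm{disc}(m)=\max_{X\subseteq\mathcal U,\ |X|\le m}\ \min_{\chi\in\{-1,1\}^X}\ \max_{Q\in\mathcal Q}\Big|\sum_{x\in X\cap Q}\chi(x)\Big|.$$

**Theorem 2.3** (Determinant bound [18]). *For $k\le m$, every $k\times k$ submatrix of the incidence matrix of $(\mathcal U,\mathcal Q)$ has determinant at most $(2\,\mathrm{disc}(m))^k$ in absolute value.*

**Definition 2.2.** *The sanitization complexity $s(\mathcal Q,\delta)$ is the least $s\ge1$ for which some $(1,\delta)$-DP mechanism on databases of at most $s$ points answers all ranges within $s/10$, with probability at least $9/10$. We call such a mechanism the base mechanism.*

## 3 Private nets

Without privacy, a random sample of $P$ hits all heavy ranges [12], but such a sample cannot be published. This section proves the following substitute.

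**Theorem 3.1.** *There are a threshold $\kappa=\tilde O(s/\varepsilon)$ and an $(\varepsilon,\delta)$-DP mechanism that outputs a set $Y\subseteq\mathcal U$ of size $\tilde O(n)$ such that, with probability at least $1-\beta$, $Y$ meets every $D\in\mathcal D$ with $|P\cap D|\ge\kappa$.*

We first construct a measure $\mu$ on $\mathcal U$ of total mass $\tilde O(n)$ that gives mass at least 1 to every heavy $D$. Sections 3.1–3.3 describe the three ingredients, and Section 3.4 combines them.

### 3.1 Certificates

The base mechanism is used only to certify that ranges are heavy. The next lemma follows from subsampling and voting, and is proved in Appendix A.

**Lemma 3.1.** *For $0<\varepsilon_0\le1$, there are an integer $M_0=O\big(\frac s{\varepsilon_0}\log\frac N{\varepsilon_0\delta}\big)$ and an $(\varepsilon_0,\varepsilon_0\delta)$-DP mechanism $\mathrm{Cert}$ with the following property. On any database $A$ of at most $n$ points, it outputs a function $g:\mathcal D\to\mathbb R_{\ge0}$ such that, with probability one:*

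1. *$g(D)\le|A\cap D|$ for all $D\in\mathcal D$;*
2. *if $|A|\ge M_0$, then $g(D)\ge|A|/12$ for all $D\in\mathcal D$ that contain $A$.*

We call $g$ a *certificate*.

### 3.2 Combining certificates

For a finite multiset $S$ of certificates, let $\mu_S$ be a nonnegative measure on $\mathcal U$ of minimum total mass subject to
$$\mu_S(D)\ge g(D)\qquad\text{for all }g\in S,\ D\in\mathcal D .$$
Ties are broken lexicographically. Define $\mathrm{Avg}(S)=\mathbb E[\mu_{S'}]$, where $S'$ keeps each member of $S$ independently with probability $1/2$.

If all certificates come from subsets of a database $I$, then the counting measure of $I$ is feasible. Hence every $\mu_{S'}$, and also $\mathrm{Avg}(S)$, has mass at most $|I|$.

A single solution $\mu_S$ may be useless for a certificate outside $S$. The next lemma shows that the average does better: only a few certificates contain *any* heavy range that the remaining certificates fail to cover. The averaging is a form of bagging [2], the leave-one-out statement is in the spirit of inference dimension [14], and the proof uses an offset Rademacher process as in [17].

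**Lemma 3.2.** *Let $S=\{g_1,\dots,g_m\}$ be certificates of subsets of a database $I$ with $|I|\le n$. Let $W\subseteq[m]$, and suppose that each $i\in W$ has a set $D_i\in\mathcal D$ with $g_i(D_i)\ge4$ and $\mathrm{Avg}(S-g_i)(D_i)\le1$. Then*
$$\sum_{i\in W}g_i(D_i)\le B|I|,\qquad\text{where }B:=20v\ln(10nv).$$

*Proof.* Assume $W\neq\emptyset$, and call the sum $G$. Draw $S'$. Put $\sigma_i=1$ if $g_i$ is kept and $\sigma_i=-2$ otherwise.

If $g_i$ is kept, then $\mu_{S'}(D_i)\ge g_i(D_i)$. Conditioned on $g_i$ being dropped, the mean of $\mu_{S'}(D_i)$ is $\mathrm{Avg}(S-g_i)(D_i)\le 1$. Therefore
$$\mathbb E\sum_{i\in W}\sigma_i\,\mu_{S'}(D_i)\ \ge\ \sum_{i\in W}\Big(\tfrac12g_i(D_i)-1\Big)\ \ge\ \frac G4 .$$

Since $\mu_{S'}$ has mass at most $|I|$, the sum inside the expectation is at most $|I|\cdot H$, where
$$H=\max\Big\{0,\ \max_{x\in\mathcal U}\sum_{i\in W:\,x\in D_i}\sigma_i\Big\}.$$
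The inner sum depends only on the cell of $x$, and there are at most $(2|W|+1)^v$ cells. The $\sigma_i$ are independent, with $\mathbb E(3/2)^{\sigma_i}=\frac34+\frac29<1$. Thus $\mathbb E(3/2)^H\le(2|W|+2)^v$, and Jensen's inequality gives $\mathbb EH\le2.5\,v\ln(2|W|+2)$.

As $G\ge4|W|\ge2|W|+2$, we obtain $G\le10v|I|\ln G$. Since $\ln G\le\sqrt G$, this implies $G\le(10nv)^2$. Substituting this bound into the logarithm proves the lemma. □

### 3.3 Forming groups

Fix $0<z\le1$ and positive integers $M$ and $R\ge4M/z$. For a database $I$, a family $\mathcal L\subseteq\mathcal D$, and a subset $A\subseteq I$ (possibly empty), define
$$\tau(A)=\min_{D\in\mathcal L:\ A\subseteq D}\max\{R,|I\cap D|\},\qquad w_{I,\mathcal L}(A)=\frac{z^{|A|}}{(1+z)^{\tau(A)}} .$$
The weight is 0 if no member of $\mathcal L$ contains $A$. The *load* of a point $p\in I$ is $\mathrm{load}(p)=\sum_{A\ni p}w_{I,\mathcal L}(A)$.

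To interpret this, subsample the points of a heavy range at rate $z/(1+z)$. The weight of $A$ is its largest probability under any of these experiments, as in Shtarkov's maximum likelihood construction [24], with ranges of fewer than $R$ points discounted. Taking the maximum rather than the sum is what keeps the weights stable when a new point splits one trace into two.

**Lemma 3.3.** *Write $w=w_{I,\mathcal L}$, where $|I|\le n$.*

*(a) $\sum_Aw(A)\le N$, and $\sum_{|A|<M}w(A)\le Ne^{-M/4}$.*

*(b) If $|I\cap D|\ge R$ for some $D\in\mathcal L$, then $\sum_A|A|\,w(A)\ge1$.*

*(c) Let $w'=w_{I+p,\mathcal L}$. For each $A\subseteq I$ there is $\gamma_A\in[0,z]$ with*
$$w'(A)+w'(A+p)=(1+\gamma_A)\,w(A),\qquad \gamma_A\,w(A)\le w'(A+p).$$

*(d) The load of a point does not increase when other points are removed from $I$, or when sets are removed from $\mathcal L$.*

*Proof.* (a) Bound the maximum defining $w$ by a sum over the at most $N$ traces $I\cap D$. The subsets of size $j$ of one trace contribute at most $\Pr[X=j]$, where $X$ is binomial with $\max\{R,|I\cap D|\}$ trials and success probability $z/(1+z)$. Its mean is at least $2M$, so $\Pr[X<M]\le e^{-M/4}$.

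(b) For such a $D$, the weight $w$ dominates the distribution of a subsample of $I\cap D$ at rate $z/(1+z)$. The expected size of this subsample is at least $2M$.

(c) If $w(A)=0$, all three weights vanish. Otherwise, let $\tau'$ be the analogue of $\tau$ for $I+p$. Then $\tau'(A)\in\{\tau(A),\tau(A)+1\}$ and $\tau'(A+p)\ge\tau'(A)$.

If $\tau'(A)=\tau(A)$, then $w'(A)=w(A)$ and $w'(A+p)\le z\,w(A)$. Take $\gamma_A=w'(A+p)/w(A)$.

If $\tau'(A)=\tau(A)+1$, then a set attaining $\tau(A)$ must contain $p$, so $\tau'(A+p)=\tau(A)+1$. The two new weights are then $w(A)/(1+z)$ and $z\,w(A)/(1+z)$. Take $\gamma_A=0$.

(d) Removing sets decreases every weight. For the removal of a point $p$, sum the inequality $w(A)\le w'(A)+w'(A+p)$ over all $A$ that contain the point in question. □

### 3.4 The mechanism

Choose the parameters in the following order:
$$J=\lceil\log_2(2n/\beta)\rceil,\qquad T=1+\lceil\log_2(26BJnN/\beta)\rceil,\qquad K=JT,$$
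$$\ell=\lceil52BT+4\ln(16K/\delta)\rceil,\qquad\varepsilon_1=\frac1{4K},\qquad\varepsilon_0=\frac{\varepsilon_1}{8\ell},\qquad h=\Big\lceil\frac1{\varepsilon_1}\ln\frac3{\varepsilon_1\delta}\Big\rceil,$$
$$z=\frac1{32\ell h^2},\qquad M=\max\{M_0,3T,48\},\qquad R=\lceil4M/z\rceil .$$
Then $K$, $\ell$, $1/\varepsilon_0$ and $1/z$ are $\tilde O(1)$, and $R=\tilde O(s)$. Put $\Lambda_t=2^{t-1}/N$.

Algorithm 1 has $J$ stages of $T$ rounds each. Within a stage, the rate at which groups are drawn doubles in every round. A point that is drawn too often is postponed to the next stage.

**Algorithm 1** Private Covering Measure

*Input:* a database $P$. *Output:* a measure $\mu$ on $\mathcal U$.

```
 1: μ ← 0;  P_next ← P
 2: for stage = 1, ..., J do
 3:     I ← P_next;  P_next ← ∅
 4:     for t = 1, ..., T do
 5:         𝓛 ← {D ∈ 𝒟 : μ(D) < 1}
 6:         independently for each A ⊆ I, draw Poisson(Λ_t · w_{I,𝓛}(A))
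            copies of A; call the resulting groups A_1, ..., A_m
 7:         g_i ← Cert(A_i), independently for i = 1, ..., m
 8:         μ ← μ + Avg({g_1, ..., g_m})
 9:         move each point lying in at least ℓ of these groups from I to P_next
10: return μ
```

The output always has mass at most $Kn$.

**Lemma 3.4.** *With probability at least $1-\beta$, the output satisfies $\mu(D)\ge1$ for all $D\in\mathcal D$ with $|P\cap D|\ge JR$.*

*Proof.* Fix a stage and condition on the earlier ones. Let $I_t,\mathcal L_t,w_t$ be the values used in round $t$, with index $T+1$ denoting the values after the last round. Put
$$X_t=\Lambda_t\sum_A|A|\,w_{t+1}(A).$$
We claim that, conditioned on everything before round $t$,
$$\mathbb EX_t\le13B|I_t|.\tag{2}$$

Let $S$ be the certificates of round $t$. Say that $A\subseteq I_t$ *escapes* $S$ if some $D\in\mathcal D$ containing $A$ has $\mathrm{Avg}(S)(D)<1$. If $A$ does not escape, then no member of $\mathcal L_{t+1}$ contains it.

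The sum in $X_t$ is the total load. By Lemma 3.3(d), it can only grow if we put back the points postponed in this round. Hence
$$X_t\le\Lambda_t\sum_{A\subseteq I_t}|A|\,w_{I_t,\mathcal L_{t+1}}(A)\le\Lambda_t\sum_{A\text{ escapes }S}|A|\,w_t(A).$$
By Lemma 3.3(a), the sets with $|A|<M$ contribute at most $2^Te^{-M/4}|I_t|\le|I_t|$.

For the larger sets we use the Mecke formula [16]. It states that a Poisson process $\Pi$ with intensity $\nu$ satisfies $\mathbb E\sum_{y\in\Pi}f(y,\Pi-y)=\int\mathbb Ef(y,\Pi)\,d\nu(y)$ for all $f\ge0$. The pairs $(A_i,g_i)$ form a Poisson process, so
$$\mathbb E\sum_{\substack{|A|\ge M\\A\text{ escapes }S}}\Lambda_tw_t(A)\,|A|\ =\ \mathbb E\sum_{\substack{i:\ |A_i|\ge M\\A_i\text{ escapes }S-g_i}}|A_i| .$$
For each $i$ on the right, choose $D_i\supseteq A_i$ witnessing the escape. Lemma 3.1 gives $g_i(D_i)\ge|A_i|/12\ge4$. By Lemma 3.2, the sum on the right is always at most $12B|I_t|$. This proves (2).

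*Few points are postponed.* The expected total size of the groups is at most $|I_1|$ in round 1. In round $t+1$ it equals $2\,\mathbb EX_t\le26B|I_1|$. So the expected number of points postponed in the stage is at most $26BT|I_1|/\ell\le|I_1|/2$. After $J$ stages, $P_{\rm next}$ is therefore nonempty with probability at most $n2^{-J}\le\beta/2$.

*The other points are dealt with.* If some $D\in\mathcal L_{T+1}$ contains $R$ points of $I_{T+1}$, then $X_T\ge\Lambda_T$ by Lemma 3.3(b). By (2) and Markov's inequality, this has probability at most $13Bn/\Lambda_T\le\beta/(2J)$.

Outside these failure events, the sets $I_{T+1}$ of the $J$ stages partition $P$. A set $D$ with final mass $\mu(D)<1$ belongs to $\mathcal L$ throughout, so it contains fewer than $R$ points of each part. □

The groups themselves are not private. We show instead that they reveal little about a point once that point is erased from them, which is the viewpoint of joint differential privacy [15]. Charging a point only when it is used goes back to private set cover [10].

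**Lemma 3.5.** *Algorithm 1 is $(1,\delta)$-DP.*

*Proof.* Let $P'=P+p$. For the analysis, modify the run on $P'$ in two ways.

- If $p\in I$ and $\Lambda_t\,\mathrm{load}(p)>4\ell$ just before line 6, discard $p$ permanently.
- If $p$ lies in more than $8\ell$ groups after line 6, erase it from them before line 7, and discard it permanently.

*The modifications are rarely used.* The number of groups containing $p$ is Poisson with mean $\Lambda_t\,\mathrm{load}(p)$. This mean is at most 1 in the first round of a stage. By Lemma 3.3(d), it at most doubles from one round to the next.

So the first modification requires an earlier round in which the mean exceeded $2\ell$ but $p$ lay in fewer than $\ell$ groups. The second requires a Poisson variable of mean at most $4\ell$ to exceed $8\ell$. In any round, each event has probability at most $e^{-\ell/4}$. The modified and true runs thus differ with probability at most $2Ke^{-\ell/4}\le\delta/8$.

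*Views.* The *view* of a round has two parts: the list of groups with $p$ erased, in a canonical order, and the list of their certificates. The views of earlier rounds determine $\mu$, $\mathcal L$, and the status of every point other than $p$.

Fix these earlier views, and also fix the status of $p$ in the modified run. If $p$ is not in the current working set, the round has the same distribution in both runs. Otherwise, the working sets are $I$ and $I+p$, and $\Lambda_t\,\mathrm{load}(p)\le4\ell$. We compare the two parts of the view in this case.

*The groups.* Put $a_A=\Lambda_tw_{I,\mathcal L}(A)$. The multiplicities $k_A$ of the sets $A\subseteq I$ in the view are independent Poisson variables. Their means are $a_A$ on $P$ and, by Lemma 3.3(c), $(1+\gamma_A)a_A$ on $P'$. The same lemma gives
$$\sum_Aa_A\gamma_A^2\le z\,\Lambda_t\,\mathrm{load}(p)\le4\ell z .$$
Call the two distributions $\nu$ and $\nu'$. Their log-likelihood ratio is
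$$Z=\ln\frac{\nu'}{\nu}=\sum_A\big(k_A\ln(1+\gamma_A)-a_A\gamma_A\big).$$
Let $1\le|\theta|\le2h$, so that $|\theta|z\le1$. By Taylor's theorem, $(1+\gamma)^\theta-1-\theta\gamma\le2\theta^2\gamma^2$ for $\gamma\in[0,z]$. Hence
$$\mathbb E_\nu e^{\theta Z}=\exp\sum_Aa_A\big((1+\gamma_A)^\theta-1-\theta\gamma_A\big)\le\exp(8\ell z\theta^2)\le e .$$
Apply Markov's inequality with $\theta=h+1$ and with $\theta=-h$. It shows that both $\nu'(Z>\varepsilon_1)$ and $\nu(Z<-\varepsilon_1)$ are at most $e^{1-h\varepsilon_1}\le\varepsilon_1\delta$. So $\nu$ and $\nu'$ are $(\varepsilon_1,\varepsilon_1\delta)$-close.

*The certificates.* Now fix also the list of groups, and which of them contain $p$ in line 7. The inputs to Cert agree in the two runs, except that at most $8\ell$ of them have the extra point $p$. By Lemma 3.1 and composition, the two lists of certificates are $(\varepsilon_1,\varepsilon_1\delta)$-close.

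*Conclusion.* In both comparisons, the distribution on $P$ depends only on the preceding parts of the views. By the mixture property, we may therefore remove the conditioning on the hidden information about $p$. Composing the $2K$ parts shows that the complete views are $(1/2,\delta/2)$-close. The output is a function of the views, and undoing the modifications adds at most $(1+e^{1/2})\delta/8<\delta/2$. □

*Proof of Theorem 3.1.* Keep each point of $P$ with probability $\varepsilon/2$, and run Algorithm 1 on the result. This is $(\varepsilon,\delta)$-DP by Lemma 3.5.

Let $\kappa=\frac4\varepsilon\max\{JR,4\ln(N/\beta)\}$. By a Chernoff bound and a union bound over the $N$ traces, with probability $1-\beta$ every $D$ with $|P\cap D|\ge\kappa$ keeps at least $JR$ points. By Lemma 3.4, except with a further probability $\beta$, all these sets have $\mu(D)\ge1$.

Since $\mu$ has mass at most $Kn$, the epsilon-net theorem [12] applied to $\mu$ gives a set $Y$ of size $O(vKn\log(Kn))$ that meets every $D$ with $\mu(D)\ge1$. This step is post-processing. Replacing $\beta$ by $\beta/2$ completes the proof. □

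## 4 Applications

### 4.1 Range counting

A net for the differences lets us replace the range space by a small one.

**Lemma 4.1** (Universe reduction). *There is an $(\varepsilon,\delta)$-DP mechanism that outputs $\mathcal U_0\subseteq\mathcal U$, $\mathcal Q_0\subseteq\mathcal Q$, and maps $\phi:\mathcal U\to\mathcal U_0$ and $\pi:\mathcal Q\to\mathcal Q_0$, with $\log|\mathcal U_0|+\log|\mathcal Q_0|=\tilde O(1)$. With probability $1-\beta$, all $Q\in\mathcal Q$ satisfy*
$$\big|\,|P\cap Q|-|\phi(P)\cap\pi(Q)|\,\big|\le\kappa=\tilde O(s/\varepsilon).$$

*Proof.* Compute $Y$ by Theorem 3.1. Let $\mathcal Q_0$ contain one range for each trace on $Y$, and let $\pi(Q)$ be the one with the same trace as $Q$. Both $Q\setminus\pi(Q)$ and $\pi(Q)\setminus Q$ miss $Y$, so each contains fewer than $\kappa$ points of $P$.

Let $\mathcal U_0$ contain one point from each cell of $\mathcal Q_0$, and let $\phi$ map every point to the representative of its cell. This preserves the counts of all ranges in $\mathcal Q_0$. Finally, $|\mathcal Q_0|\le(|Y|+1)^v$ and $|\mathcal U_0|\le(|\mathcal Q_0|+1)^v$. □

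We can now spend half of the privacy budget on Lemma 4.1, and the other half on any mechanism for $(\mathcal U_0,\mathcal Q_0)$ applied to $\phi(P)$. Using the intervals (1), widened by $\kappa$ on each side, gives the following.

**Theorem 4.1.** *There is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, gives every $Q\in\mathcal Q$ an interval that contains $|P\cap Q|$ and has length $\tilde O\big(\sqrt{|P\cap Q|/\varepsilon}+s/\varepsilon\big)$. In particular, for all $\zeta\in(0,1)$ simultaneously, the error is at most $\zeta|P\cap Q|+\tilde O\big((s+1/\zeta)/\varepsilon\big)$.*

For purely additive error, we need a maximum-error counterpart of the mean squared error bounds in [21, 22]. Appendix B derives it by combining their spectral decomposition with Theorem 2.1.

**Lemma 4.2.** *Let $\mathcal U_0\subseteq\mathcal U$ and $\mathcal Q_0\subseteq\mathcal Q$ satisfy $\log|\mathcal U_0|+\log|\mathcal Q_0|=\tilde O(1)$. On databases over $\mathcal U_0$, some $(\varepsilon,\delta)$-DP mechanism answers all of $\mathcal Q_0$ within $\tilde O(\mathrm{disc}(\lceil\varepsilon n\rceil)/\varepsilon)$, with probability $1-\beta$.*

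Lemmas 4.1 and 4.2 together give our main upper bound.

**Theorem 4.2.** *There is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, answers all ranges of $\mathcal Q$ within*
$$\tilde O\Big(\frac{\mathrm{disc}(\lceil\varepsilon n\rceil)+s}{\varepsilon}\Big).$$

Answering 0 always has error at most $n$, so this proves the upper bound in Theorem 1.1.

### 4.2 Littlestone classes and geometric ranges

Ghazi et al. [8] showed that $s$ is at most polynomial in the Littlestone dimension, the dual Littlestone dimension, and $\log(1/\delta)$. Both $v$ and the dual Littlestone dimension are bounded in terms of the Littlestone dimension. Theorems 1.1 and 4.1 therefore give the following.

**Corollary 4.1.** *Consider finite range spaces of bounded Littlestone dimension, and constant $\varepsilon$. The optimal error is $\mathrm{disc}(n)$ up to factors $\mathrm{polylog}(n/\delta)$. With any constant relative error, additive error $\mathrm{polylog}(n/\delta)$ is achievable. Neither bound depends on $|\mathcal U|$.*

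A family is *semialgebraic of constant complexity* if its ranges are $\{x:\Phi(x,a)\}$, where $a$ is a real parameter vector and $\Phi$ is a fixed Boolean combination of polynomial inequalities. Halfspaces, balls and simplices in fixed dimension are examples. Their Littlestone dimension grows with $u$, but we only need to solve the problem with 10% accuracy. Appendix C does so by adapting the coordinate-by-coordinate method of [23].

**Lemma 4.3.** *For fixed $d$, a semialgebraic family of constant complexity over $[u]^d$ has $s=O\big(\log^*u\cdot\log^2(\log^*u/\delta)\big)$.*

For $d\ge2$, these families have dual shatter function $O(m^d)$, and hence $\mathrm{disc}(m)=\tilde O(m^{1/2-1/(2d)})$ [19]. The next two statements are trivial if $\log^*u>n$, so the factor $\log^2(\log^*u/\delta)$ can be absorbed into $\tilde O$.

**Corollary 4.2.** *For fixed $d\ge2$, all ranges of a semialgebraic family of constant complexity over $[u]^d$ can be answered under $(\varepsilon,\delta)$-DP, with probability $1-\beta$, within*
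$$\tilde O\big(\varepsilon^{-1}\big((\varepsilon n)^{1/2-1/(2d)}+\log^*u\big)\big).$$

Finally we turn to the nearest neighbor problem of [13]. Write $r_{(k)}$ for the Euclidean distance from a query point $q$ to its $k$-th nearest point of $P$.

**Corollary 4.3.** *For fixed $d$ and $P$ over $[u]^d$, there are an $(\varepsilon,\delta)$-DP synopsis and integers $\tau_k=\tilde O(\sqrt{k/\varepsilon}+\varepsilon^{-1}\log^*u)$ with the following property. With probability $1-\beta$, for all $q\in\mathbb R^d$ and all $k\ge1$ with $k+\tau_k\le|P|$, the synopsis returns $r$ such that $r_{(k)}\le r\le r_{(k+\tau_k)}$.*

*Proof.* Apply Theorem 4.1 to closed balls. Return the least $r$ for which the interval of the ball of radius $r$ about $q$ has lower endpoint at least $k$. Then $r\ge r_{(k)}$.

A ball with $c$ points has an interval of length at most $a\sqrt c+b$, where $a=\tilde O(\varepsilon^{-1/2})$ and $b=\tilde O(\varepsilon^{-1}\log^*u)$. Put $\tau_k=\lceil2a\sqrt k+a^2+2b\rceil$. If $c\ge k+\tau_k$, then $a\sqrt c\le a\sqrt k+\frac{a^2}2+\frac{c-k}2$, and so $c-a\sqrt c-b\ge k$. Thus the radius $r_{(k+\tau_k)}$ qualifies. □

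Compared with [13], the factor $1+\alpha$ in the distance is gone and $\log\log u$ becomes $\log^*u$, at the price of more logarithmic factors in $n/\delta$.

## 5 Lower bounds

The lower bounds are simple; the second is the reconstruction argument of Muthukrishnan and Nikolov [20]. Appendix D gives the proofs with our constants.

**Theorem 5.1.** *Consider a $(1,\delta)$-DP mechanism on databases of at most $n$ points.*

*(a) If with probability $9/10$ it answers every $Q$ within $|P\cap Q|/20+\kappa$, then $\min\{s,n\}\le20\kappa+1$.*

*(b) If with probability $9/10$ it answers every $Q$ within $\kappa$, then $\mathrm{disc}(n)=O(\kappa\log n)$.*

Since $\mathrm{disc}(n)\ge1$, the two parts together give the lower bound in Theorem 1.1. Part (a) also shows that the term $s$ in Theorem 4.1 is necessary when $s\le n$.

## References

[1] O. Bousquet, R. Livni, and S. Moran. Synthetic data generators: sequential and private. In *NeurIPS*, 2020.

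[2] L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

[3] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

[4] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. In *STOC*, 2023.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[6] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. In *ASIACRYPT*, 2015.

[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[8] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *STOC*, 2021.

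[9] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[10] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[11] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[13] Z. Huang and K. Yi. Approximate range counting under differential privacy. In *SoCG*, 2021.

[14] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[15] M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: incentives and privacy. In *ITCS*, 2014.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

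[17] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

[18] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

[19] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.

[20] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

[21] A. Nikolov. An improved private mechanism for small databases. In *ICALP*, 2015.

[22] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.

[23] K. Nissim, E. Tsfadia, and C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.

[24] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

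## A Proof of Lemma 3.1

*Proof.* Let $\eta=\varepsilon_0\delta/20$, $k=\lceil C\ln(N/\eta)\rceil$ for a large absolute constant $C$, and $M_0=\lceil56ks/\varepsilon_0\rceil$. Fix a representation $D=Q\setminus Q'$ of each $D\in\mathcal D$.

*Construction.* Compute $\tilde a=|A|+\mathrm{Lap}(2/\varepsilon_0)$. If $\tilde a<M_0/2$ or $|A|<M_0/4$, output $g=0$.

Otherwise, draw $k$ independent uniform $s$-element subsets $S_1,\dots,S_k$ of $A$. Run the base mechanism on each $S_j$, obtaining answers $f_j$. Run $j$ *approves* $D$ if $f_j(Q)-f_j(Q')\ge0.8s$. Put $g(D)=\tilde a/6$ if at least $0.8k$ runs approve $D$, and $g(D)=0$ otherwise.

*Accuracy.* If $|A|<M_0/4$, both properties hold trivially, so assume $|A|\ge M_0/4$. By the Laplace tail bound, Hoeffding's inequality, and a union bound over the $N$ traces, the following all hold with probability $1-\eta$:

- $|\tilde a-|A||\le M_0/8$, and hence $|A|/2\le\tilde a\le2|A|$;
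- at least $0.8k$ runs are accurate, meaning that all their errors are at most $s/10$;
- for every $D$, the average of $|S_j\cap D|/s$ over $j$ is within $0.02$ of $|A\cap D|/|A|$.

An accurate run approves every $D\supseteq A$, which gives property 2. An accurate run that approves $D$ has $|S_j\cap D|\ge0.6s$. If $g(D)>0$, at least $0.6k$ runs are both accurate and approving. Then $|A\cap D|\ge0.34|A|\ge g(D)$, which gives property 1.

*Privacy.* Let $A'=A+p$. If $|A|<M_0/4$, then both outputs are 0 except with probability $\eta$.

Otherwise, put $\rho=s/|A'|\le\varepsilon_0/(14k)$, and let $\nu$ be the distribution of one run on $A$. On $A'$ the distribution is $(1-\rho)\nu+\rho\nu'$, where $\nu'$ is conditioned on the sample containing $p$. Such a sample can be obtained from a uniform sample of $A$ by one removal and one addition. So $\nu'$ is $(2,4\delta)$-close to $\nu$, and the mixture is $(7\rho,4\rho\delta)$-close to $\nu$. Composing the $k$ runs with $\tilde a$ gives $(\varepsilon_0,\frac27\varepsilon_0\delta)$-closeness.

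*Removing the failure probability.* Whenever property 1 or 2 fails, replace the output by the function $D\mapsto|A\cap D|$, which has both properties. By the perturbation property, this adds at most $(1+e)\eta$ to the second privacy parameter, which therefore stays below $\varepsilon_0\delta$. □

## B Proof of Lemma 4.2

*Proof.* Put $m=\lceil\varepsilon n\rceil$, $\Delta=\mathrm{disc}(m)$, $H=2e\Delta(1+\ln m)$, and $\xi=4e\Delta^2/m$. We need the following decomposition.

**Lemma B.1.** *For any set $\mathcal S$ of $r$ ranges, there are vectors $b_Q,y_x\in\mathbb R^r$ and reals $c_Q(x)$ such that, for all $Q\in\mathcal S$ and $x\in\mathcal U_0$,*
$$\mathbf 1_Q(x)=\langle b_Q,y_x\rangle+c_Q(x),\qquad\|y_x\|\le1,\qquad\frac1r\sum_{Q}\|b_Q\|^2\le2H^2,\qquad\frac1r\sum_Qc_Q(x)^2\le2\xi .$$

*Proof.* Let $a_x=r^{-1/2}(\mathbf 1_Q(x))_{Q\in\mathcal S}$. For a probability vector $\omega$ on $\mathcal U_0$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_\omega=\sum_x\omega_xa_xa_x^\top$, followed by zeros. Let $e_k$ be their $k$-th elementary symmetric polynomial. For $k\le m$, the Cauchy–Binet formula and Theorem 2.3 give
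$$e_k\le(2\Delta)^{2k}\cdot\binom rkr^{-k}\cdot\sum_{|X|=k}\prod_{x\in X}\omega_x\le\frac{(2\Delta)^{2k}}{(k!)^2}.$$

Since $e_k\ge\lambda_k^k$, we have $\sqrt{\lambda_k}\le2e\Delta/k$. Hence $\sum_{j<m}\sqrt{\lambda_j}\le H$.

Choosing $m$ distinct indices one at a time shows that $m!\,e_m\ge(\sum_{j\ge m}\lambda_j)^m$. Hence $\sum_{j\ge m}\lambda_j\le\xi$.

Let $\Sigma$ have the same eigenvectors as $C_\omega$, with eigenvalues $2H\sqrt{\lambda_j}$ for $j<m$ and 0 otherwise. Then $\operatorname{tr}\Sigma\le2H^2$, and
$$\sum_x\omega_x\,a_x^\top(\Sigma+2\xi\,\mathrm{Id})^{-1}a_x\le\tfrac12+\tfrac12=1 .$$
The left side is linear in $\omega$ and convex in $\Sigma$. By the minimax theorem, a single $\Sigma\succeq0$ of trace at most $2H^2$ satisfies $a_x^\top G^{-1}a_x\le1$ for all $x$, where $G=\Sigma+2\xi\,\mathrm{Id}$.

Put $y_x=\Sigma^{1/2}G^{-1}a_x$. Then
$$a_x=\Sigma^{1/2}y_x+2\xi G^{-1}a_x,\qquad\|y_x\|\le1,\qquad\|2\xi G^{-1}a_x\|^2\le2\xi .$$
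Multiply this identity by $\sqrt r$ and read off coordinate $Q$ to obtain $b_Q$ and $c_Q(x)$. ■

The mechanism has $1+\lceil\log_2|\mathcal Q_0|\rceil=\tilde O(1)$ rounds, which share $\varepsilon,\delta,\beta$ equally. In each round, apply Lemma B.1 to the set $\mathcal S$ of unanswered ranges. Consider only the ranges with $\|b_Q\|\le3H$. They make up at least $3/4$ of $\mathcal S$, and they satisfy $|c_Q(x)|\le3H+1$.

Release $\sum_{p\in P}y_p$ with the Gaussian mechanism. This determines each $\sum_p\langle b_Q,y_p\rangle$ within $\tilde O(\Delta/\varepsilon)$.

For the remainder, let $n_{Q,j}^\pm$ be the number of $p\in P$ with $\pm c_Q(p)\ge j/n$, where $1\le j\le n(3H+1)$. Then
$$\Big|\sum_{p\in P}c_Q(p)-\frac1n\sum_j(n^+_{Q,j}-n^-_{Q,j})\Big|\le1 .$$
Obtain the intervals (1) for all these counts. With $V_Q=\sum_pc_Q(p)^2$, we have $n^\pm_{Q,j}\le V_Qn^2/j^2$. Summing over $j$ and adding the Gaussian part gives a public interval that contains $|P\cap Q|$ and has length
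$$\tilde O\big(\sqrt{V_Q/\varepsilon}+\Delta/\varepsilon\big).$$

The average of $V_Q$ over $\mathcal S$ is at most $2\xi n$. So at least $3/4$ of the ranges have $V_Q\le8\xi n=O(\Delta^2/\varepsilon)$. At least half of $\mathcal S$ therefore receives intervals of length $\tilde O(\Delta/\varepsilon)$. Answer the $\lceil|\mathcal S|/2\rceil$ ranges with the shortest intervals by their midpoints, and pass the others to the next round. Privacy follows by composition. □

## C Proof of Lemma 4.3

*Proof.* We construct a mechanism for databases of at most $mb$ points, where $b$ is a constant and $m=O(\log^*u\cdot\log^2(\log^*u/\delta))$.

Pad $P$ to exactly $mb$ points with copies of a fixed grid point. The number of copies is released with Laplace noise of constant scale, and subtracted from the answers of the ranges containing that point. With probability $39/40$ this adds error $O(1)$. It therefore suffices to answer the padded database within $mb/20$, with privacy under replacement of a point.

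For multisets $A,Z$ in $\mathbb R^d$, let $F_A(Z)$ be the largest difference, over all ranges $\{x:\Phi(x,a)\}$, between the fractions of $A$ and of $Z$ in the range. The VC dimension is constant, so the epsilon-approximation theorem [19] applies. It gives a constant $r$ such that some $r$-point multiset $Z$ has $F_P(Z)\le1/40$. Regard $Z$ as a vector of $k=rd$ real coordinates, and put $\gamma=1/(80k)$.

Split $P$ at random into blocks $A_1,\dots,A_m$ of size $b$. Call $A_i$ *good* if $F_P(A_i)\le\gamma$. A good block satisfies $|F_{A_i}(Z)-F_P(Z)|\le\gamma$ for all $Z$. For a large enough constant $b$, each block is good with probability $199/200$. So with probability $19/20$, at least $0.9m$ blocks are good.

We choose coordinates $z_1,\dots,z_k$ in order, maintaining the invariant that some $Z$ beginning with $z_1,\dots,z_j$ has $F_P(Z)\le1/40+2j\gamma$. In step $j$, define
$$G_i=\{y\in\mathbb R:\ F_{A_i}(Z)\le\tfrac1{40}+(2j-1)\gamma\text{ for some }Z\text{ beginning with }z_1,\dots,z_{j-1},y\}.$$
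By the invariant for $j-1$, the sets $G_i$ of the good blocks have a common point. Conversely, any point in the set of one good block preserves the invariant.

By quantifier elimination over the reals, each $G_i$ is a union of at most $c$ intervals, for a constant $c$. There are at most $u^{db}$ possible blocks. The endpoints for all of them cut $\mathbb R$ into $u^{O(1)}$ pieces, and this subdivision depends only on $z_1,\dots,z_{j-1}$. Let $X$ contain one point of each piece.

Each $G_i\cap X$ consists of at most $c$ runs of consecutive elements. The number of sets $G_i$ containing $y\in X$ is the number of runs starting at or before $y$, minus the number ending strictly before $y$. These are prefix counts of two lists. After padding with an element larger than all of $X$, each block contributes exactly $c$ entries to each list.

Apply Theorem 2.2 to both lists, dividing the privacy parameters by a constant to allow for group privacy and for composition over the $k$ steps. With probability $39/40$, in all steps the number of sets containing each $y$ is estimated within $m/10$. Let $z_j$ maximize the estimate. It lies in at least $0.7m$ sets, and hence in the set of a good block.

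After $k$ steps we have $F_P(Z)\le1/20$, and we answer all ranges from $Z$. The total failure probability is at most $1/40+1/20+1/40=1/10$. □

## D Proof of Theorem 5.1

*Proof.* (a) Put $m=\lfloor20\kappa\rfloor+1$. If $m>n$, there is nothing to prove. Otherwise, on databases of at most $m$ points the error is at most $m/20+\kappa\le m/10$. Hence $s\le m$.

(b) Let $X\subseteq\mathcal U$ with $1\le|X|\le n$. We claim that some $\chi\in\{-1,0,1\}^X$ has more than $|X|/10$ nonzero entries and discrepancy at most $2\kappa$.

Suppose not. Run the mechanism on a uniformly random subset $P\subseteq X$. Let $\hat P\subseteq X$ be any set whose counts are all within $\kappa$ of the answers, or $\emptyset$ if there is none. When the mechanism succeeds, $\mathbf 1_P-\mathbf 1_{\hat P}$ has discrepancy at most $2\kappa$, so $P$ and $\hat P$ differ in at most $|X|/10$ points.

Thus $\hat P$ predicts the membership of some point correctly with probability at least $0.81$. But $(1,\delta)$-DP bounds this probability by $(e+\delta)/(1+e)<0.76$. This contradiction proves the claim.

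Apply the claim repeatedly to the points that are still uncolored. After $O(\log n)$ applications all of $X$ is colored, with discrepancy $O(\kappa\log n)$. □
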